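\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Local Convergence of Subgradient Descent for Amplitude Flow\\ via a Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hand, Leong, and Voroninski showed that subgradient descent on the Amplitude Flow objective, started near a real $n$-dimensional signal, converges linearly up to the noise level once there are $m=\Omega(n)$ Gaussian measurements. We give a short proof of their theorem. A two-case inequality between real numbers bounds the error caused by wrong signs by a function that is Lipschitz in the iterate, in the signal, and in the measurement matrix. One elementary integral and one net then control this function. The proof does not count sign changes, split into large and small measurements, or treat non-differentiable points separately. The guarantee holds for all signals at once, with the original rate, step sizes, and noise constant, and it fails with probability at most $3\exp(-cm)$.
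\end{abstract}

\section{Introduction}

In real phase retrieval, an unknown vector $x_*\in\R^n$ is observed through
\[
 y:=|Ax_*|+\eta ,
\]
where $A\in\R^{m\times n}$ is known, the absolute value is taken in each coordinate, and $\eta\in\R^m$ is noise. Since $y$ does not distinguish $x_*$ from $-x_*$, error is measured by $\dist(x,x_*):=\min(\|x-x_*\|,\|x+x_*\|)$. We study the Amplitude Flow objective and its subgradient iteration,
\begin{equation}\label{eq:iteration}
 f(x):=\frac12\big\||Ax|-y\big\|^2,\qquad x_{t+1}=x_t-\alpha v_t,\quad v_t\in\partial f(x_t),
\end{equation}
where $\partial f$ is the Clarke subdifferential. If $Ax_t$ and $Ax_*$ always had the same signs, this would be gradient descent for linear least squares. The work in a convergence proof is to control the measurements whose signs disagree.

For a fixed signal and $m=\Omega(n)$ Gaussian measurements, this was done by Zhang, Zhou, Liang, and Chi \cite{RWF}, and for truncated gradients by Wang, Giannakis, and Eldar \cite{TAF}. The proof in \cite{RWF} approximates an indicator by a narrow ramp and studies the mean of the result as a function of a correlation parameter. It allows step sizes below $0.37$. Soltanolkotabi \cite{Solt} treated unit step size and general constraints, for a fixed signal without noise. Waldspurger \cite[Lemma 3.3]{Wald} proved a closely related fixed-signal estimate in her analysis of alternating projections.

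Estimates valid for all signals at once have used heavier tools. In work on the Kaczmarz method, Jeong and G\"unt\"urk \cite{JG} combine a hyperplane tessellation theorem with two truncated moment bounds, while Tan and Vershynin \cite{TV} combine VC theory with chaining. Both first count the wrong signs and then bound the weight that so few measurements can carry. Chen, Ding, Xia, and Yuan \cite[Theorem B.9]{CDXY} also work with the set of wrong signs, and obtain a gradient estimate that is uniform over a cone of signals. Hand, Leong, and Voroninski \cite{HLV} instead prove uniform concentration of a discontinuous matrix-valued function. They split it into four parts, bound each part from above and below, and apply the pseudo-Lipschitz concentration theorem of Daskalakis, Rohatgi, and Zampetakis \cite{DRZ}.

We prove the main result of \cite{HLV} without any of these tools, in the following form.

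\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $m\ge Cn$ and let $A\in\R^{m\times n}$ have i.i.d.\ $\N(0,1/m)$ entries. With probability at least $1-3\exp(-cm)$, simultaneously for all $x_*$, $\eta$, $x_0$, and $\alpha$ such that
\[
 \|\eta\|\le\frac{\|x_*\|}{3200},\qquad \dist(x_0,x_*)\le\frac{\|x_*\|}{800},\qquad 0<\alpha\le1,
\]
and for every choice of subgradients in \eqref{eq:iteration},
\begin{equation}\label{eq:rate}
 \dist(x_t,x_*)\le\Big(1-\frac{\alpha}{2}\Big)^t\dist(x_0,x_*)+4\|\eta\|\qquad\text{for all }t\ge1 .
\end{equation}
\end{theorem}

\noindent This contains \cite[Theorem 1]{HLV}. The failure probability there has an additional term $m\exp(-c_2n)$, and the proof there gives $1/4000$ and $1/1000$ in place of $1/3200$ and $1/800$.

The idea can be seen in a single measurement. Let $p$ be a coordinate of $Ax_*$ and let $q$ be the same coordinate of $A(x-x_*)$. The algorithm estimates $p$ by $s|p|$, where $s$ is the sign of $p+q$. If $|q|<|p|$, the estimate is exact. If $|q|\ge|p|$, its error is at most $2|p|\le2(2|q|-|p|)$. Writing $b_+:=\max(b,0)$, we have in both cases
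\begin{equation}\label{eq:scalar}
 \big|\,p-s|p|\,\big|\le2\big(|2q|-|p|\big)_+ .
\end{equation}
The right side contains no sign or indicator. It is Lipschitz in $p$ as well as in $q$, so uniformity in the signal needs no separate argument. It is also homogeneous in $(p,q)$ and nonincreasing in $|p|$, so a bound at one value of the ratio $\|x-x_*\|/\|x_*\|$ gives the bound at all smaller values. A net of constant resolution therefore suffices, however close the iterates come to the signal.

\paragraph{Discussion.} Several ingredients are borrowed. The observation that a wrong sign forces $|p|\le|q|$ is standard; see \cite{RWF,JG,HLV}. The splitting of the subgradient into a linear part and a sign error appears in \cite{Solt,HLV}, and the induction in Theorem~\ref{thm:det} is that of \cite{HLV}. Passing to a Lipschitz majorant before applying concentration is a device of Chen and Cand\`es \cite{CC} that recurs in most of the works above, with \cite[Appendix C.1]{RWF} being the closest to our argument. The simplification lies in the choice of majorant. Inequality \eqref{eq:scalar} gives up a constant factor and makes no attempt to approximate an indicator. In return it has no smoothing parameter, its mean is bounded in one line, and the signal can be placed in the same net as the error.

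We do not reprove the global matrix concentration inequality of \cite{HLV}, which Theorem~\ref{thm:main} turns out not to need. We also do not optimize constants; larger basins of attraction are known for a fixed signal \cite{RWF,Solt}.

\section{Proof Technique}

Inequality \eqref{eq:scalar} leads to a deterministic condition on $A$. For $u,z\in\R^n$, set
\[
 F_A(u,z):=\big\|\big(|Au|-|Az|\big)_+\big\|,
\]
with the positive part taken in each coordinate. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\begin{definition}
Let $0<\epsilon<1$. A matrix $A\in\R^{m\times n}$ satisfies the \textbf{Domination Condition (DC)} with constant $\epsilon$ if $\|A^\T A-I_n\|\le\epsilon$ and
\begin{equation}\label{eq:DC}
 F_A(u,z)\le\epsilon\|u\|\qquad\text{whenever }\|u\|\le\epsilon^2\|z\|.
\end{equation}
\end{definition}

\noindent In words, the measurements of a long vector dominate those of a short vector, up to an error that is small even compared with the short one. This forces every subgradient near $x_*$ to be close to $x-x_*$, as we show in Section~\ref{sec:regularity}.

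\begin{lemma}\label{lem:reg}
Let $A$ satisfy the DC with constant $\epsilon$. If $\|x-x_*\|\le\epsilon^2\|x_*\|/2$, then every $v\in\partial f(x)$ obeys
\[
 \|v-(x-x_*)\|\le9\epsilon\|x-x_*\|+2\|\eta\|.
\]
\end{lemma}

\begin{theorem}[Deterministic Convergence]\label{thm:det}
Let $A$ satisfy the DC with constant $\epsilon\le1/18$, and put $r:=\epsilon^2\|x_*\|/2$. If $\dist(x_0,x_*)\le r$, $\|\eta\|\le r/4$, and $0<\alpha\le1$, then \eqref{eq:rate} holds for every choice of subgradients.
\end{theorem}

\begin{proof}
Changing the sign of $x_*$ does not change $f$, so we may assume $\dist(x_0,x_*)=\|x_0-x_*\|$. Let $h_t:=x_t-x_*$, so that $h_{t+1}=(1-\alpha)h_t-\alpha(v_t-h_t)$. If $\|h_t\|\le r$, then Lemma~\ref{lem:reg} and $9\epsilon\le1/2$ give
\[
 \|h_{t+1}\|\le\Big(1-\frac\alpha2\Big)\|h_t\|+\frac\alpha2\cdot4\|\eta\|\le r .
\]
By induction these inequalities hold for all $t\ge0$. Subtracting $4\|\eta\|$ from the first one and iterating yields $\|h_t\|-4\|\eta\|\le(1-\alpha/2)^t(\|h_0\|-4\|\eta\|)$, which implies \eqref{eq:rate}.
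\end{proof}

The probabilistic part of the argument is the next statement, proved in Section~\ref{sec:gaussian}.

\begin{proposition}\label{prop:gauss}
For each $0<\epsilon<1$ there are $C_\epsilon,c_\epsilon>0$ such that, for $m\ge C_\epsilon n$, an $m\times n$ matrix with i.i.d.\ $\N(0,1/m)$ entries satisfies the DC with constant $\epsilon$ with probability at least $1-3\exp(-c_\epsilon m)$.
\end{proposition}

\noindent Theorem~\ref{thm:main} follows from Proposition~\ref{prop:gauss} and Theorem~\ref{thm:det} with $\epsilon=1/20$. Since the DC involves only $A$, the same event serves for every signal, noise vector, initial point, and step size.

\section{Proofs}

Let $a_1,\dots,a_m$ be the rows of $A$. The Clarke subdifferential of a convex function is its usual subdifferential, and for locally Lipschitz functions $g_i$ and real numbers $\lambda_i$ one has $\partial(\sum_i\lambda_ig_i)(x)\subseteq\sum_i\lambda_i\partial g_i(x)$ \cite[Sections 2.2--2.3]{Clarke}. Since $f(x)=\frac12\|Ax\|^2-\sum_iy_i|\langle a_i,x\rangle|+\frac12\|y\|^2$, every $v\in\partial f(x)$ has the form
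\begin{equation}\label{eq:subgrad}
 v=A^\T(Ax-Sy),\qquad S=\diag(s_1,\dots,s_m),
\end{equation}
where $s_i\in[-1,1]$, and $s_i$ is the sign of $\langle a_i,x\rangle$ whenever that number is nonzero.

\subsection{Regularity of the objective}\label{sec:regularity}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Put $h:=x-x_*$ and $w:=Ax_*-S|Ax_*|$. By \eqref{eq:subgrad},
\begin{equation}\label{eq:split}
 v-h=(A^\T A-I_n)h+A^\T w-A^\T S\eta .
\end{equation}
Fix $i$, and let $p=\langle a_i,x_*\rangle$ and $q=\langle a_i,h\rangle$. If $|q|<|p|$, then $s_i$ is the sign of $p$, so $w_i=0$. Otherwise $|w_i|\le2|p|\le2(|2q|-|p|)$. Thus \eqref{eq:scalar} holds in every coordinate, including those where $\langle a_i,x\rangle=0$. Because $\|2h\|\le\epsilon^2\|x_*\|$, the DC gives
\[
 \|w\|\le2F_A(2h,x_*)\le4\epsilon\|h\|.
\]
The DC also gives $\|A\|\le\sqrt{1+\epsilon}\le2$. The three terms in \eqref{eq:split} therefore have norms at most $\epsilon\|h\|$, $8\epsilon\|h\|$, and $2\|\eta\|$.
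\end{proof}

\subsection{The DC for Gaussian matrices}\label{sec:gaussian}

We use three textbook facts \cite[Proposition 5.34, Corollary 5.35, and Lemma 5.2]{Versh}. Here $A$ has i.i.d.\ $\N(0,1/m)$ entries, $m\ge n$, and $t,\delta>0$.
\begin{enumerate}
\item[(a)] If $g:\R^{m\times n}\to\R$ is $L$-Lipschitz in the Frobenius norm, then $\Pro(g(A)>\E g(A)+t)\le\exp(-mt^2/(2L^2))$.
\item[(b)] With probability at least $1-2\exp(-mt^2/2)$, all singular values of $A$ lie within $\sqrt{n/m}+t$ of $1$.
\item[(c)] A sphere of radius $\rho$ in $\R^n$ contains a $\delta$-net with at most $(1+2\rho/\delta)^n$ points.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Condition \eqref{eq:DC} is trivial for $u=0$ and is unchanged when $u$ and $z$ are multiplied by the same positive number. Moreover, scaling $z$ down can only increase $F_A(u,z)$. Hence \eqref{eq:DC} follows once $F_A\le\epsilon$ on
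\[
 K:=\{(u,z):\|u\|=1,\ \|z\|=\epsilon^{-2}\}.
\]
Since the absolute value and the positive part are $1$-Lipschitz, for any matrices $A,B$ and vectors $u,z,u',z'$ we have
\begin{equation}\label{eq:lip}
 |F_A(u,z)-F_B(u',z')|\le\|Au-Bu'\|+\|Az-Bz'\|.
\end{equation}
We will take $c_\epsilon:=\epsilon^6/2304$ and $C_\epsilon:=2c_\epsilon^{-1}\log(97\epsilon^{-3})$.

\medskip\noindent\textbf{Step 1: The mean.}
Fix $(u,z)\in K$, let $\phi$ be the angle between $u$ and $z$, and let $a\sim\N(0,I_n)$. Let $(R,\theta)$ be the polar coordinates of a standard Gaussian vector in the plane, so that $\theta$ is uniform and independent of $R$, and $\E R^2=2$. The pairs $(\langle a,u\rangle,\langle a,z\rangle)$ and $(R\sin(\theta+\phi),\epsilon^{-2}R\sin\theta)$ are centered Gaussian with the same covariance, so they have the same law. Using $|\sin(\theta+\phi)|\le1$, and then $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, we get
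\begin{align*}
 \E F_A(u,z)^2=\E\big(|\langle a,u\rangle|-|\langle a,z\rangle|\big)_+^2
 &\le2\,\E\big(1-\epsilon^{-2}|\sin\theta|\big)_+^2\\
 &\le2\int_0^1(1-\epsilon^{-2}\tau)_+^2\,d\tau=\frac23\epsilon^2 .
\end{align*}
In particular, $\E F_A(u,z)\le5\epsilon/6$.

\medskip\noindent\textbf{Step 2: One pair.}
By \eqref{eq:lip}, the map $A\mapsto F_A(u,z)$ is $2\epsilon^{-2}$-Lipschitz. Fact (a) with $t=\epsilon/12$ gives
\[
 \Pro\big(F_A(u,z)>11\epsilon/12\big)\le\exp(-m\epsilon^6/1152)=\exp(-2c_\epsilon m).
\]

\medskip\noindent\textbf{Step 3: All pairs.}
Let $K_0\subseteq K$ be the product of $(\epsilon/48)$-nets of the two spheres, chosen by (c). For $m\ge C_\epsilon n$ we have $|K_0|\le(97\epsilon^{-3})^{2n}\le\exp(c_\epsilon m)$ and $\sqrt{n/m}\le\epsilon/6$. Take a union bound over $K_0$ in Step 2, and apply (b) with $t=\epsilon/6$. With probability at least $1-3\exp(-c_\epsilon m)$, we find that $F_A\le11\epsilon/12$ on $K_0$ and that all singular values of $A$ lie within $\epsilon/3$ of $1$. On this event, $\|A^\T A-I_n\|\le\epsilon$ and $\|A\|\le2$. Comparing any $(u,z)\in K$ with a nearby pair in $K_0$ through \eqref{eq:lip}, we conclude that
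\[
 F_A(u,z)\le\frac{11\epsilon}{12}+2\cdot\frac{\epsilon}{48}+2\cdot\frac{\epsilon}{48}=\epsilon .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{CDXY} J.~Chen, L.~Ding, D.~Xia, and M.~Yuan. Low-rank tensor estimation from nonlinear observations: a unified framework. arXiv:2510.16965, 2025.

\bibitem{CC} Y.~Chen and E.~J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.}, 70(5):822--883, 2017.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{DRZ} C.~Daskalakis, D.~Rohatgi, and M.~Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.

\bibitem{HLV} P.~Hand, O.~Leong, and V.~Voroninski. Optimal sample complexity of subgradient descent for amplitude flow via non-Lipschitz matrix concentration. arXiv:2011.00288, 2020.

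\bibitem{JG} H.~Jeong and C.~S. G\"unt\"urk. Convergence of the randomized Kaczmarz method for phase retrieval. arXiv:1706.10291, 2017.

\bibitem{Solt} M.~Soltanolkotabi. Structured signal recovery from quadratic measurements: breaking sample complexity barriers via nonconvex optimization. arXiv:1702.06175, 2017.

\bibitem{TV} Y.~S. Tan and R.~Vershynin. Phase retrieval via randomized Kaczmarz: theoretical guarantees. arXiv:1706.09993, 2017.

\bibitem{Versh} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, pages 210--268. Cambridge University Press, 2012.

\bibitem{Wald} I.~Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. arXiv:1609.03088, 2016.

\bibitem{TAF} G.~Wang, G.~B. Giannakis, and Y.~C. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. arXiv:1605.08285, 2016.

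\bibitem{RWF} H.~Zhang, Y.~Zhou, Y.~Liang, and Y.~Chi. Reshaped Wirtinger flow and incremental algorithm for solving quadratic system of equations. arXiv:1605.07719, 2016.

\end{thebibliography}

\end{document}
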